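\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\Xc{{\cal X}}
\newcommand\code{{\cal C}}
\newcommand\E{{\mathbb E}}
\newcommand\bc{{\boldsymbol c}}
\newcommand\one{{\bf 1}}

\begin{document}

\title{On the Minimum Size of List-Decodable Block Codes Subject to a Covering Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an asymptotically exact formula for the minimum size of a block code that has subexponential list size and covers all but a fixed fraction $\epsilon\in(0,1)$ of the space. The radius $d$ is linear in the block length. The distance may be the Hamming or Lee distance over any finite alphabet, or any translation-invariant additive distance satisfying an invertibility condition. The minimum size is $(1+o(1))\log(1/\epsilon)/F_n(d)$, where $F_n$ is the distance spectrum of two independent uniform words.

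The formula follows from a converse that holds at every fixed relative radius below the mean distance. A code of bounded density $\rho$ leaves a fraction at least $e^{-\rho}-o(1)$ uncovered, provided that its list size is subexponential or that its distance distribution exceeds the random one by at most a subexponential factor. Under either assumption, we also show that random codes are optimal to within $o(1)$ nats of code size on the associated additive-noise channels at any fixed error probability. These channels include every binary symmetric channel with crossover probability in $(0,1/2)$.

The main tool needs neither assumption: for any code of bounded density, if the error patterns of the codewords near a typical word are pairwise independent, then they are mutually independent. We do not determine the optimal sizes among unrestricted codes.
\end{abstract}

\section{Introduction}

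Let $\mu$ be a distance measure on $\Xc^n$. Chang, Chen, Tan, Wang and Han~\cite{source} expressed the largest size of a code with a prescribed minimum distance through the \emph{distance spectrum}, the distribution function of the distance between two i.i.d.\ words. They asked for a formula of the same kind for the smallest size of a covering code. At the level of rates the covering problem is well understood~\cite{CH01,CHLL}. Our concern is the code size itself.

Suppose that $\mu$ is translation invariant, and put $F_n(d)\triangleq\Pr[\mu(X^n,\hat X^n)\le d]$ for independent uniform words $X^n$ and $\hat X^n$. Counting and random coding place the number of radius-$d$ balls needed to cover a fraction $1-\epsilon$ of the space between
\begin{equation}\label{eq:gap}
\frac{1-\epsilon}{F_n(d)}\qquad\text{and}\qquad\left\lceil\frac{\log(1/\epsilon)}{F_n(d)}\right\rceil .
\end{equation}
These are the standard finite-length bounds for lossy compression of a uniform source~\cite{KV12}. For discrete memoryless sources, the expansion of the optimal log-size has been determined through the $\log n$ term~\cite{Tan26}. A gap such as \eqref{eq:gap} concerns the constant term. The situation in channel coding is similar: the known expansions stop at $O(1)$~\cite{PPV10}, or confine the constant to a short interval~\cite{Moulin17}.

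The question behind both gaps is whether a well-designed code can arrange its balls with less overlap than a random code. In Euclidean space it goes back to Erd\H{o}s, Few and Rogers~\cite{EFR64}. Hoehner and Kur~\cite{HK} showed that random arrangements are asymptotically optimal among antipodal families of $e^{o(\sqrt n)}$ spherical caps. They use \v{S}id\'ak's inequality for Gaussian measure, which does not apply to Hamming balls.

We answer the question over finite alphabets for two classes of codes. The first consists of the codes that are list-decodable with subexponential lists. The second consists of the codes whose distance distribution exceeds that of a random code by at most a subexponential factor. Conditions of both kinds have been used to prove that a code performs well~\cite{PSW25,SF99}. We show that they also prevent it from outperforming a random code. The results below hold for the regular distances defined in Section~\ref{sec:main}, at radius linear in $n$.

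\begin{enumerate}
\item For an arbitrary code of bounded density, consider the error patterns of the codewords close to a typical word. If they are asymptotically pairwise independent, then they are asymptotically mutually independent (Lemma~\ref{lem:joint}).

\item A code of bounded density $\rho$ in either class leaves a fraction at least $e^{-\rho}-o(1)$ of the space uncovered (Theorem~\ref{thm:main}). Hence, among codes with subexponential lists, the upper bound in \eqref{eq:gap} is asymptotically exact (Corollary~\ref{cor:formula}).

\item On the associated additive-noise channel, no code in either class exceeds the size given by random coding by more than a factor $1+o(1)$, at any fixed error probability (Theorem~\ref{thm:channel}).
\end{enumerate}

We observe the nearby codewords while the reference word performs a random walk, so that they behave like competing particles. That stationary systems of \emph{independently} moving particles are mixtures of Poisson processes is an idea of Liggett~\cite{Liggett78} and of Ruzmaikina and Aizenman~\cite{RA05}. Correlated Gaussian motions were studied by Arguin and Aizenman~\cite{AA09}. Here the motions are discrete and their dependence is chosen by the code designer. The new step is to prove that they are independent.

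Section~\ref{sec:main} states and proves the covering results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:channel} treats channel coding. Section~\ref{sec:conclusion} lists what remains open.

\section{Minimum Code Size Attainable under a Covering Constraint}\label{sec:main}

Logarithms are natural, and we omit the superscript $n$ on words. The alphabet $\Xc$ is a finite abelian group of order $q\ge2$. The distance measure is
\[
\mu(x,c)\triangleq\sum_{i=1}^n\varphi(x_i-c_i),
\]
where $\varphi:\Xc\to[0,\infty)$ vanishes exactly at $0$. It need not be symmetric.

\begin{definition}
The distance is \emph{regular} if the matrix $\big(e^{-b\varphi(x-y)}\big)_{x,y\in\Xc}$ is invertible for every $b>0$.
\end{definition}

We assume regularity throughout. The Hamming and Lee distances are regular (Example~\ref{ex:regular}).

Fix $\delta$ with $0<\delta<q^{-1}\sum_z\varphi(z)$, and radii $d_n$ with $d_n/n\to\delta$. For $b>0$ let $w_b(z)\triangleq e^{-b\varphi(z)}/Z_b$, where $Z_b$ is the normalizing constant. Let $\beta>0$ be the value of $b$ for which $\varphi$ has mean $\delta$ under $w_b$, and write $w\triangleq w_\beta$.

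A code $\code_n$ is a list of $M_n$ words of $\Xc^n$. Repetitions are allowed and are counted. Its \emph{density} and its \emph{multiplicity} at $x$ are
\[
\rho_n\triangleq M_nF_n(d_n),\qquad N(x)\triangleq\#\{c\in\code_n:\mu(x,c)\le d_n\}.
\]
The symbol $X$ always denotes a uniform word, so $\E[N(X)]=\rho_n$. For a type $P$ with type class $T_P$, the distance distribution of the code is
\[
A_n(P)\triangleq M_n^{-1}\,\#\{\text{ordered pairs $(c,c')$ of distinct entries of $\code_n$}: c'-c\in T_P\}.
\]
For a random code its mean is $(M_n-1)|T_P|q^{-n}$. We consider two conditions on a sequence of codes.
\begin{itemize}
\item[(L)] For every $\delta'<\delta$, $\ \max_x\#\{c\in\code_n:\mu(x,c)\le\delta'n\}\le e^{o(n)}$.
\item[(S)] Uniformly in $P$, $\ A_n(P)\le e^{o(n)}\big(1+M_n|T_P|q^{-n}\big)$.
\end{itemize}

\subsection{Distance Spectrum Formula}

\begin{theorem}\label{thm:main}
Let $\{\code_n\}$ have bounded density and satisfy (L) or (S).
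\begin{enumerate}
\item[(i)] The uncovered fraction obeys
\begin{equation}\label{eq:main}
\Pr[N(X)=0]\ge e^{-\rho_n}-o(1).
\end{equation}
\item[(ii)] Suppose in addition that the minimum Hamming distance is $\Omega(n)$. Then every subsequential limit of the law of $N(X)$ is a mixture of Poisson laws. If moreover $\rho_n\to\rho$ and $\E[N(X)(N(X)-1)]\le\rho^2+o(1)$, then $N(X)$ converges in law to the Poisson law with mean $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first derive the formula. Let $K_n(d,\epsilon,L)$ be the least size of a code whose radius-$d$ balls cover a fraction at least $1-\epsilon$ of $\Xc^n$ and cover no word more than $L$ times.

\begin{corollary}\label{cor:formula}
For fixed $\epsilon\in(0,1)$ and $n\le L_n\le e^{o(n)}$,
\[
K_n(d_n,\epsilon,L_n)=(1+o(1))\,\frac{\log(1/\epsilon)}{F_n(d_n)}.
\]
\end{corollary}

\begin{IEEEproof}
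\begin{enumerate}
\item \emph{Achievability.} Fix $\eta>0$ and draw $\lceil(\log(1/\epsilon)+\eta)/F_n(d_n)\rceil$ independent uniform codewords. The expected uncovered fraction is at most $\epsilon e^{-\eta}$. By Markov's inequality, the uncovered fraction is at most $\epsilon$ with probability at least $1-e^{-\eta}$. The probability that some word is covered $n$ times or more is at most $q^n\rho_n^n/n!\to0$. Both requirements can therefore be met for large $n$.

\item \emph{Converse.} By the first step, codes attaining $K_n(d_n,\epsilon,L_n)$ have bounded density. They satisfy (L), so \eqref{eq:main} gives $\epsilon\ge e^{-\rho_n}-o(1)$.
\end{enumerate}
\end{IEEEproof}

We make two remarks on Theorem~\ref{thm:main}. First, it constrains arbitrary codes. To beat random coding by a constant fraction of the space, a code of bounded density must violate both (L) and (S) by exponential factors.

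Secondly, $\E[N(X)(N(X)-1)]$ is determined by $M_n$ and the distance distribution. Under (S), all the hypotheses of part (ii) thus concern pairs of codewords, while the conclusion describes the whole law of the multiplicity.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout this subsection the density is bounded. Conditions (L) and (S) are used only in Lemma~\ref{lem:pairs}. Define the \emph{excess} and the \emph{weight} of a codeword $c$ at $x$ by
\[
k(x,c)\triangleq\beta\big(\mu(x,c)-d_n\big),\qquad W(x,c)\triangleq e^{-k(x,c)}.
\]
Changing one symbol of $x$ changes each excess by at most $\kappa\triangleq\beta\max\varphi$. Distributions are compared in the $\ell^1$ norm. The following routine estimates are proved in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:ball}
We have $M_n\le q^ne^{-nH(w)+o(n)}$. There is a constant $C_0$ such that, for every real $K$,
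\begin{equation}\label{eq:count}
\limsup_{n\to\infty}\E\,\#\{c\in\code_n:k(X,c)\le K\}\le C_0e^K .
\end{equation}
For fixed $K$ and $\eta>0$, with probability $1-o(1)$, the type of $X-c$ is within $\eta$ of $w$ for every codeword $c$ with $k(X,c)\le K$.
\end{lemma}

Summing \eqref{eq:count} over unit intervals gives a constant $C_1$ such that, for $L\ge1$,
\begin{equation}\label{eq:weight}
\limsup_{n\to\infty}\E\sum_{c:\,|k(X,c)|\le L}W(X,c)\le C_1L .
\end{equation}

For $\bc=(c_1,\ldots,c_m)\in\code_n^m$, let $\nu_{x,\bc}$ be the joint type of the error patterns $x-c_1,\ldots,x-c_m$.

\begin{definition}
A distribution $\nu$ on $\Xc^m$ is \emph{visible} if there is a $K>0$ such that, for every $\eta>0$,
\[
\limsup_{n\to\infty}\Pr\Big[\exists\,\bc\in\code_n^m:\ \max_j|k(X,c_j)|\le K,\ \|\nu_{X,\bc}-\nu\|\le\eta\Big]>0 .
\]
\end{definition}

We write $(e_1,\ldots,e_m)$ for a random vector with law $\nu$. Marginals of visible laws are visible, and Lemma~\ref{lem:ball} shows that each $e_j$ has law $w$. Compactness of the simplex gives the following property.
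\begin{itemize}
\item[($\ast$)] For fixed $m$, $K$ and $\eta>0$, with probability $1-o(1)$, every $\bc\in\code_n^m$ with $\max_j|k(X,c_j)|\le K$ has $\nu_{X,\bc}$ within $\eta$ of a visible law.
\end{itemize}

\begin{lemma}\label{lem:pairs}
Assume (L) or (S). Under any visible law on $\Xc^2$, either $e_1=e_2$ almost surely, or $e_1$ and $e_2$ are independent.
\end{lemma}

\begin{IEEEproof}
Let $s\triangleq e_1-e_2$ have law $P$, and suppose that $P$ is not the point mass at $0$. Then $I(e_1;s)>0$. Otherwise $\sum_sP(s)w(z+s)=w(z)$ for all $z$, and regularity would force $P(0)=1$.

There are only polynomially many joint types. Hence, along a subsequence, there are joint types $\nu_n\to\nu$, each realized by at least $q^ne^{-o(n)}$ triples $(x,c_1,c_2)$. Let $P_n\to P$ be the corresponding types of $c_2-c_1$. A given pair $(c_1,c_2)$ occurs in at most $e^{nH(e_1|s)+o(n)}$ of these triples. The bound on $M_n$ in Lemma~\ref{lem:ball} now gives
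\begin{equation}\label{eq:manypairs}
A_n(P_n)\ge e^{nI(e_1;s)-o(n)} .
\end{equation}

\begin{enumerate}
\item \emph{Under (S).} From \eqref{eq:manypairs} we obtain $I(e_1;s)\le\max\{0,H(P)-H(w)\}$. On the other hand,
\begin{equation}\label{eq:identity}
I(e_1;s)=H(P)-H(e_2|e_1)=H(P)-H(w)+I(e_1;e_2).
\end{equation}
Since $I(e_1;s)>0$, it follows that $I(e_1;e_2)=0$.

\item \emph{Under (L).} Let $R_P(D)\triangleq\min\{I(u;s):s\sim P,\ \E\varphi(u-s)\le D\}$. This function is convex in $D$ and jointly continuous in $(P,D)$. By the type covering lemma~\cite{CK11}, there are $e^{nR_P(\delta')+o(n)}$ words $u$ such that every $v\in T_{P_n}$ has $\mu(u,v)\le\delta'n$ for one of them. Translating these words by a codeword and applying (L) gives $A_n(P_n)\le e^{nR_P(\delta')+o(n)}$. Letting $\delta'\uparrow\delta$, we obtain $I(e_1;s)\le R_P(\delta)$.

Since $\E\varphi(e_1-s)=\delta$, the choice $u=e_1$ attains $R_P(\delta)$, which is positive. By convexity it also minimizes $I(u;s)+b\,\E\varphi(u-s)$ for some $b\in(0,\infty)$. Recall that $I(u;s)=\min_Q\E\,D(P_{u|s}\|Q)$, and that $u$ has law $w$. For each $s$ in the support of $P$, the law $P_{u|s}$ must therefore minimize $D(P_{u|s}\|w)+b\,\E[\varphi(u-s)\,|\,s]$. So the joint law of $(u,s)$ has the form
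\[
w(u)\,e^{-b\varphi(u-s)}\,a(s)
\]
for some function $a\ge0$. Summing over $s$ and using $w>0$ gives $\sum_se^{-b\varphi(u-s)}a(s)=1$ for every $u$. A constant function solves this system, and by regularity it is the only solution. Hence $e_1=u$ and $e_2=u-s$ are independent.
\end{enumerate}
\end{IEEEproof}

The next lemma is the main step. It holds for every sequence of codes of bounded density.

\begin{lemma}\label{lem:joint}
If the coordinates of a visible law are pairwise independent, then they are mutually independent.
\end{lemma}

\begin{IEEEproof}
We use induction on $m$. Let $m\ge3$ and assume that $(e_2,\ldots,e_m)$ has law $w^{\otimes(m-1)}$. Put $f\triangleq\nu/w^{\otimes m}$. For $e\in\Xc^m$ and $h\in\Xc$, write $e+h$ for $(e_1+h,\ldots,e_m+h)$. Define two probability distributions on $\Xc^m\times\Xc$:
\begin{align*}
\pi(e,h)&\triangleq\frac{\nu(e)}q\,\frac{w(e_1+h)}{w(e_1)}
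=\frac{f(e)}q\,w(e_1+h)\prod_{j\ge2}w(e_j),\\
\pi'(e,h)&\triangleq\frac{\nu(e+h)}q\prod_{j\ge2}\frac{w(e_j)}{w(e_j+h)}
=\frac{f(e+h)}q\,w(e_1+h)\prod_{j\ge2}w(e_j).
\end{align*}
The first has total mass one because $e_1\sim w$, and the second by the induction hypothesis.

It suffices to prove that $\pi=\pi'$. Indeed, this gives $f(e+h)=f(e)$. The induction hypothesis says that $\sum_{e_1}w(e_1)f(e)=1$ for all $e_2,\ldots,e_m$. Shifting every coordinate by $h$, we get $\sum_{e_1}w(e_1+h)f(e)=1$ for all $h$. Regularity then yields $f\equiv1$.

Suppose that $\pi\ne\pi'$, and choose a set $B$ with $4\gamma\triangleq\pi(B)-\pi'(B)>0$. We estimate one expectation in two ways, running a random walk forward and then backward.

\emph{1) The walk.} Let $(i_r,h_r)$, $1\le r\le t$, be i.i.d.\ uniform on $\{1,\ldots,n\}\times\Xc$ and independent of $X$. Obtain $Y$ from $X$ by adding $h_r$ in position $i_r$ for each $r$. Then $Y$ is also uniform and independent of the moves. Let ${\cal D}$ be the event that the positions $i_r$ are distinct. For fixed $t$ its probability tends to one.

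For a tuple $\bc$, let $e^{(r)}\in\Xc^m$ list the symbols of $X-c_1,\ldots,X-c_m$ in position $i_r$. On ${\cal D}$,
\begin{equation}\label{eq:ratio}
\frac{W(Y,c_j)}{W(X,c_j)}=\prod_{r=1}^t\frac{w(e^{(r)}_j+h_r)}{w(e^{(r)}_j)} .
\end{equation}
Let ${\cal A}_{\bc}$ be the event that ${\cal D}$ holds and that $(e^{(r)},h_r)\in B$ for at least $(\pi(B)-2\gamma)t$ indices $r$.

There is a constant $C$, depending only on $w$ and $m$, such that the following three bounds hold for all sufficiently small $\eta>0$ and all $t$. If $\|\nu_{X,\bc}-\nu\|\le\eta$, then
\begin{equation}\label{eq:fwd}
\E\Big[\frac{W(Y,c_1)}{W(X,c_1)}\one_{{\cal A}_{\bc}}\,\Big|\,X\Big]\ge e^{-C\eta t}\big(1-e^{-2\gamma^2t}\big)-o(1).
\end{equation}
If $\|\nu_{X,(c_1,c)}-w^{\otimes2}\|\le3\eta$, then
\begin{equation}\label{eq:mart}
\E\Big[\frac{W(Y,c_1)}{W(X,c_1)}\,W(Y,c)\one_{\cal D}\,\Big|\,X\Big]\le e^{C\eta t}\,W(X,c).
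\end{equation}
If $\|\nu_{Y,\bc}-\nu\|\le2\eta$, then
\begin{equation}\label{eq:bwd}
\E\Big[\prod_{j\ge2}\frac{W(X,c_j)}{W(Y,c_j)}\,\one_{{\cal A}_{\bc}}\,\Big|\,Y\Big]\le e^{C\eta t-2\gamma^2t}.
\end{equation}

For \eqref{eq:fwd}, note that given $X$ the pairs $(e^{(r)},h_r)$ are i.i.d.\ with law $\nu_{X,\bc}(e)/q$. Multiplying this law by the factor in \eqref{eq:ratio} for $j=1$ gives a measure within $O(\eta)$ of $\pi$. Its mass is at least $e^{-C\eta}$, and after normalization it gives $B$ probability at least $\pi(B)-\gamma$. Hoeffding's inequality applies, and the term $o(1)$ accounts for ${\cal D}^c$.

For \eqref{eq:mart}, the one-step factor $w(e_1+h)w(e+h)/(w(e_1)w(e))$ has mean one when $(e_1,e)\sim w^{\otimes2}$.

For \eqref{eq:bwd}, note that on ${\cal D}$ the vector $e^{(r)}+h_r$ lists the symbols of $Y-c_1,\ldots,Y-c_m$ in position $i_r$. Given $Y$, these lists are i.i.d.\ with law $\nu_{Y,\bc}$ and independent of the $h_r$. The weighted one-step measure is now within $O(\eta)$ of $\pi'$. After normalization it gives $B$ probability at most $\pi(B)-3\gamma$, and Hoeffding's inequality applies again.

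\emph{2) The quantity to be estimated.} Fix such an $\eta$ with $mC\eta<\gamma^2$, and take $K$ from the definition of visibility. Let ${\cal T}(x)$ be the set of tuples with $\max_j|k(x,c_j)|\le K$ and $\|\nu_{x,\bc}-\nu\|\le\eta$. Then
\[
p\triangleq\limsup_{n\to\infty}\Pr[{\cal T}(X)\ne\emptyset]>0,
\]
and $p$ does not depend on $t$. Put $L\triangleq K+\kappa t$ and $\Gamma\triangleq t^2e^{2C\eta t}$. Let $S(y,c_1)$ be the sum of $W(y,c)$ over the codewords $c$ with
\[
|k(y,c)|\le L\quad\text{and}\quad\|\nu_{y,(c_1,c)}-w^{\otimes2}\|\le2\eta .
\]
Define
\[
Q_n\triangleq\E\sum_{\bc\in{\cal T}(X)}\frac{W(Y,c_1)}{W(X,c_1)}\,\one_{{\cal A}_{\bc}}\,\one\{S(Y,c_1)\le\Gamma\}.
\]
Joint types at $X$ and at $Y$ differ by at most $2t/n$, which is less than $\eta$ for large $n$.

\emph{3) Forward estimate.} Whenever ${\cal T}(X)$ is nonempty, retain just one of its tuples, chosen as a function of $X$. Use $\one\{S\le\Gamma\}\ge1-S/\Gamma$. Every codeword $c$ counted in $S(Y,c_1)$ has $|k(X,c)|\le2L$ and satisfies the hypothesis of \eqref{eq:mart}. Hence \eqref{eq:fwd}, \eqref{eq:mart} and \eqref{eq:weight} give, for large $t$,
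\begin{equation}\label{eq:Qlow}
\limsup_{n\to\infty}Q_n\ge pe^{-C\eta t}\big(1-e^{-2\gamma^2t}\big)-\frac{2C_1Le^{C\eta t}}{\Gamma}\ge\frac p2\,e^{-C\eta t}.
\end{equation}

\emph{4) Backward estimate.} For $\bc\in{\cal T}(X)$, each $W(X,c_j)$ is at least $e^{-K}$. Therefore
\[
\frac{W(Y,c_1)}{W(X,c_1)}\le e^{mK}\prod_{j=1}^mW(Y,c_j)\prod_{j\ge2}\frac{W(X,c_j)}{W(Y,c_j)} .
\]
Enlarge the sum in $Q_n$ to all tuples with $\max_j|k(Y,c_j)|\le L$ and $\|\nu_{Y,\bc}-\nu\|\le2\eta$. Then condition on $Y$ and apply \eqref{eq:bwd}. Since $e_1$ is independent of each $e_j$ with $j\ge2$, every such $c_j$ is counted in $S(Y,c_1)$. So, for each $c_1$ with $S(Y,c_1)\le\Gamma$, the sum of $\prod_{j\ge2}W(Y,c_j)$ over $c_2,\ldots,c_m$ is at most $\Gamma^{m-1}$. Summing over $c_1$ by \eqref{eq:weight} gives
\begin{equation}\label{eq:Qup}
\limsup_{n\to\infty}Q_n\le e^{mK}\,C_1L\,\Gamma^{m-1}e^{C\eta t-2\gamma^2t}.
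\end{equation}

Together, \eqref{eq:Qlow} and \eqref{eq:Qup} imply $p\le O(t^{2m-1})\,e^{2(mC\eta-\gamma^2)t}$. Letting $t\to\infty$ contradicts $p>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences we may assume that $\rho_n\to\rho$. By Lemmas~\ref{lem:pairs} and~\ref{lem:joint}, every visible law is a \emph{class law}: its coordinates split into classes, coordinates in the same class are equal, and different classes are mutually independent with law $w$.

Fix $h\ne0$ in $\Xc$. Obtain $Y$ from $X$ by adding $h$ in $t$ independent uniform positions. Then $Y$ is uniform, so it suffices to study $N(Y)$. Only codewords in
\[
{\cal L}\triangleq\{c\in\code_n:k(X,c)\le\kappa t\}
\]
can cover $Y$.

Let $\Delta_1,\ldots,\Delta_t$ be independent copies of $\log(w(e)/w(e+h))$ with $e\sim w$, and put
\[
p_t(k)\triangleq\Pr[k+\Delta_1+\cdots+\Delta_t\le0].
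\]
Since $w(0)\ne w(h)$, we have $\theta\triangleq\E e^{-\Delta_1/2}=\sum_e\sqrt{w(e)w(e+h)}<1$. By Markov's inequality, $p_t(k)\le\tau\triangleq e^{K/2}\theta^t$ for $k\ge-K$.

Fix $K$, then $t$ with $\tau<1$, and then an integer $m_0$. Let $G$ be the event that no codeword has $k(X,c)<-K$, that $|{\cal L}|\le m_0$, and that the joint type of the error patterns of ${\cal L}$ is within $\eta_n$ of a class law. If $\eta_n\to0$ slowly enough, then \eqref{eq:count} and ($\ast$) give
\begin{equation}\label{eq:bad}
\limsup_{n\to\infty}\Pr[G^c]\le C_0e^{-K}+C_0e^{\kappa t}/m_0 .
\end{equation}

Condition on $X\in G$. Up to $o(1)$ in total variation, the changes of excess from $X$ to $Y$ are equal within a class, independent across classes, and distributed as $\Delta_1+\cdots+\Delta_t$. Put
\[
\Lambda\triangleq\one_G\sum_{c\in{\cal L}}p_t(k(X,c)).
\]
Then $\E\Lambda\le\E[N(Y)]+o(1)=\rho+o(1)$. A class covers $Y$ exactly when its member of least excess does. Hence, on $G$,
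\[
\Pr[N(Y)=0\,|\,X]\ge\prod_{c\in{\cal L}}\big(1-p_t(k(X,c))\big)-o(1)\ge e^{-\Lambda/(1-\tau)}-o(1).
\]
Jensen's inequality yields
\[
\Pr[N(Y)=0]\ge e^{-\rho/(1-\tau)}-\Pr[G^c]-o(1).
\]
Let $n$, $m_0$, $t$ and $K$ tend to infinity, in this order. By \eqref{eq:bad}, part (i) follows.

If the minimum Hamming distance is $\Omega(n)$, every class is a single codeword for large $n$. Given $X\in G$, the count $N(Y)$ is then, up to $o(1)$, a sum of independent Bernoulli variables with means at most $\tau$. By Le Cam's inequality~\cite{LeCam60}, such a sum is within total variation distance $\tau\Lambda$ of the Poisson law with mean $\Lambda$. The mixing variables $\Lambda$ have bounded means, so they are tight. Taking limits in the same order shows that every limit law of $N(X)$ is mixed Poisson, with some mixing variable $\Lambda_\infty$.

Under the second-moment hypothesis, uniform integrability gives $\E\Lambda_\infty=\rho$, and Fatou's lemma gives $\E\Lambda_\infty^2\le\rho^2$. So $\Lambda_\infty=\rho$ almost surely, which proves part (ii).
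\end{IEEEproof}

\section{Implications and Examples}\label{sec:examples}

\begin{example}\label{ex:regular}
For the Hamming distance, the matrix in the definition of regularity is $(1-e^{-b})I+e^{-b}J$, where $J$ is the all-one matrix. It is positive definite. The results therefore apply for every $q\ge2$ and every $\delta\in(0,1-1/q)$.

Twice the Lee metric on $\mathbb Z_q$ embeds isometrically in a binary Hamming cube. Its matrix is thus a principal submatrix of a tensor power of a positive definite matrix, and the Lee distance is regular as well.

In either case, covering $99\%$ of the space with subexponential lists requires density $\log100-o(1)\approx4.61$. The counting bound in \eqref{eq:gap} gives only $0.99$.
\end{example}

\begin{example}\label{ex:binary}
For binary codes under the Hamming distance, the proof shows how far (S) must fail before random coding can be beaten. A law on $\{0,1\}^2$ with both marginals equal to $w$ is determined by $\omega\triangleq\Pr[e_1\ne e_2]\in[0,2\delta]$. It is a product exactly when $\omega=2\delta(1-\delta)$. With $H_2$ the binary entropy function in nats,
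\[
I(e_1;s)=a_\delta(\omega)\triangleq H_2(\delta)-\omega\log2-(1-\omega)H_2\Big(\frac{\delta-\omega/2}{1-\omega}\Big).
\]

Suppose that a sequence of codes of bounded density violates \eqref{eq:main}. Then the conclusion of Lemma~\ref{lem:pairs} fails. By \eqref{eq:manypairs}, there is an $\omega\in(0,2\delta]\setminus\{2\delta(1-\delta)\}$ such that, along a subsequence, a codeword has on average at least $e^{na_\delta(\omega)-o(n)}$ others at distance $(\omega+o(1))n$. The exponent $a_\delta(\omega)$ is positive. By \eqref{eq:identity}, it also strictly exceeds the random-code exponent $H_2(\omega)-H_2(\delta)$.
\end{example}

\begin{example}
The passage from pairs to larger tuples has no counterpart for erasures. The words of a random coset of a random binary linear code are pairwise independent, as are those of a fully random code. Yet the number of them that agree with a given word on a given set of positions is zero or a power of two, so it cannot approach a Poisson law with positive mean. The proof of Lemma~\ref{lem:joint} uses $w>0$, which allows the walk to be weighted in both directions of time.
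\end{example}

\section{Extension to Channel Coding}\label{sec:channel}

Consider the memoryless channel that adds noise with law $w$. For the Hamming distance it is the $q$-ary symmetric channel with crossover probability $\delta$.

Let $V_n$ be the sum of $\varphi$ over $n$ noise symbols, plus an independent exponential variable with mean $1/\beta$. For real $M>0$ define
\[
\Psi_n(M)\triangleq\E\big[\psi\big(MF_n(V_n)\big)\big],\qquad\psi(\rho)\triangleq\frac{1-e^{-\rho}}{\rho}.
\]
This function decreases continuously and strictly from $1$ to $0$. For $\epsilon\in(0,1)$, let $M_n^\circ$ be the solution of $\Psi_n(M_n^\circ)=1-\epsilon$.

\begin{theorem}\label{thm:channel}
Fix $\epsilon\in(0,1)$. Every sequence of codes that satisfies (L) or (S) and has average error probability at most $\epsilon$ obeys
\[
\log M_n\le\log M_n^\circ+o(1).
\]
Some sequence satisfying (L) has average error probability at most $\epsilon$ and $\log M_n=\log M_n^\circ+o(1)$.
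\end{theorem}

\begin{IEEEproof}
The density of $V_n$ is $g_n(d)=\beta(q/Z_\beta)^ne^{-\beta d}F_n(d)$, by \eqref{eq:g} in Appendix~\ref{app:ball}. For a code of size $M$, let $D(x)\triangleq\min_c\mu(x,c)$. Maximum-likelihood decoding succeeds with probability
\begin{equation}\label{eq:Pc}
P_{\rm c}=\frac1M\sum_x\frac{e^{-\beta D(x)}}{Z_\beta^n}
=\int_0^\infty g_n(d)\,\frac{\Pr[D(X)\le d]}{MF_n(d)}\,\mathrm dd .
\end{equation}

Write $M=\sqrt n\,(q/Z_\beta)^ne^{-\beta a}$, so that
\begin{equation}\label{eq:MF}
MF_n(d)=\beta^{-1}\sqrt n\,g_n(d)\,e^{\beta(d-a)} .
\end{equation}
By \eqref{eq:local}, $\sqrt n\,g_n(d)$ is bounded above, and it is bounded away from zero when $d=\delta n+O(\sqrt n)$. If $a=\delta n+v\sqrt n$, then $MF_n(a-n^{1/4})\to0$ and $MF_n(a+n^{1/4})\to\infty$. The central limit theorem gives $\Psi_n(M)\to\Phi(v/\sigma)$, where $\Phi$ is the standard normal distribution function and $\sigma^2$ is the variance of $\varphi$ under $w$. Hence the value $a_n$ corresponding to $M_n^\circ$ is $\delta n+O(\sqrt n)$.

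For $d\in[a_n,a_n+1]$, the number $M_n^\circ F_n(d)$ stays in a compact subset of $(0,\infty)$. Since $\psi$ is strictly decreasing, for each $\eta>0$ there is a $c_\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:slope}
\Psi_n(e^{\eta}M_n^\circ)\le1-\epsilon-\frac{c_\eta}{\sqrt n},\qquad
\Psi_n(e^{-\eta}M_n^\circ)\ge1-\epsilon+\frac{c_\eta}{\sqrt n}.
\end{equation}

\begin{enumerate}
\item \emph{Achievability.} Draw $M=\lfloor e^{-\eta}M_n^\circ\rfloor$ independent uniform codewords. The mean of $\Pr[D(X)\le d]$ over the code is at least $1-e^{-MF_n(d)}$. By \eqref{eq:Pc} and \eqref{eq:slope}, the mean of $P_{\rm c}$ is at least $1-\epsilon+c_\eta/\sqrt n$.

Let $L=\lceil\exp(n^{2/3})\rceil$. Since $MF_n(\delta n)=e^{O(\sqrt n)}$, the probability that some word has at least $L$ codewords within distance $\delta n$ is at most $q^n(eMF_n(\delta n)/L)^L=o(n^{-1/2})$. So some realization has $P_{\rm c}\ge1-\epsilon$ and list size below $L$. Now let $\eta\to0$ slowly with $n$.

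\item \emph{Converse.} Suppose that $M_n\ge e^\eta M_n^\circ$ along a subsequence. Keep the $M=\lceil e^\eta M_n^\circ\rceil$ codewords with the smallest conditional error probabilities. This subcode has $P_{\rm c}\ge1-\epsilon$. Condition (L) passes to subcodes. Condition (S) passes to this one because the strong converse to the coding theorem gives $M_n\le e^{o(n)}M$.

For real $u$ put $\rho_n(u)\triangleq MF_n(a_n+u)$ and
\[
\xi_n(u)\triangleq\sqrt n\,g_n(a_n+u)\,\frac{\Pr[D(X)\le a_n+u]-1+e^{-\rho_n(u)}}{\rho_n(u)},
\]
with $\xi_n(u)\triangleq0$ when $a_n+u<0$. By \eqref{eq:Pc}, $\sqrt n\,(P_{\rm c}-\Psi_n(M))=\int\xi_n(u)\,\mathrm du$.

For fixed $u$, $\rho_n(u)$ stays in a compact subset of $(0,\infty)$. Theorem~\ref{thm:main} with $d_n=a_n+u$ gives $\limsup_n\xi_n(u)\le0$. Since $\Pr[D(X)\le a_n+u]\le\min\{1,\rho_n(u)\}$, the fraction in $\xi_n(u)$ is at most $\min\{\rho_n(u),1/\rho_n(u)\}$. With \eqref{eq:MF}, this gives $\xi_n(u)\le O(e^{-\beta|u|})$ uniformly in $n$. By the reverse Fatou lemma, $P_{\rm c}\le\Psi_n(M)+o(n^{-1/2})$. This contradicts \eqref{eq:slope} and $P_{\rm c}\ge1-\epsilon$.
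\end{enumerate}
\end{IEEEproof}

The sphere-packing converse is obtained from \eqref{eq:Pc} with $\min\{1,1/\rho\}$ in place of $\psi(\rho)$. Since $\min\{1,1/\rho\}>\psi(\rho)$, it overestimates the success probability by an amount of order $n^{-1/2}$. Theorem~\ref{thm:channel} removes this gap for codes satisfying (L) or (S).

\section{Conclusion and Future Work}\label{sec:conclusion}

For regular distances at linear radius, codes with subexponential lists or a near-random distance distribution cannot improve on random coding by a constant factor, either in partial covering or in channel coding. Three problems remain.
\begin{itemize}
\item We have not proved \eqref{eq:main} for all codes. By Lemma~\ref{lem:joint}, the only possible obstruction is a visible pair of error patterns that are dependent but not equal. Example~\ref{ex:binary} shows what such pairs require of a binary code.
\item Corollary~\ref{cor:formula} concerns fixed $\epsilon>0$. It does not determine the order of the optimal density of a complete covering.
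\item Non-uniform sources and non-symmetric channels are not treated.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

Let $b$ range over a compact neighborhood of $\beta$ in $(0,\infty)$. Let $U$ be the sum of $\varphi$ over $n$ i.i.d.\ symbols with law $w_b$. A change of measure gives
\begin{equation}\label{eq:g}
g_{n,b}(d)\triangleq b\,\E\big[e^{-b(d-U)}\one\{U\le d\}\big]=b\,(q/Z_b)^ne^{-bd}F_n(d).
\end{equation}
This is the density of $U$ plus an independent exponential variable with mean $1/b$.

By the Berry--Esseen theorem, $U$ falls in any unit interval with probability $O(n^{-1/2})$. By the same theorem, for each $v>0$ there is an $\ell$ such that $\Pr[d-\ell\le U\le d]=\Omega(n^{-1/2})$ whenever $|d-\E U|\le v\sqrt n$. Hence, for large $n$ and uniformly in $b$,
\begin{equation}\label{eq:local}
\sup_d\sqrt n\,g_{n,b}(d)\le C_2,\qquad
\inf_{|d-\E U|\le v\sqrt n}\sqrt n\,g_{n,b}(d)\ge C_3(v)>0 .
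\end{equation}

Choose $b=\beta_n\to\beta$ so that $\E U=d_n$. Then \eqref{eq:g} and \eqref{eq:local} give
\[
F_n(d_n)=q^{-n}e^{nH(w)+o(n)},\qquad
\frac{F_n(d_n+u)}{F_n(d_n)}\le\frac{C_2}{C_3(1)}\,e^{\beta_nu}.
\]
Since $\rho_n$ is bounded, the first relation gives the bound on $M_n$. The second, with $u=K/\beta$, gives \eqref{eq:count}.

Finally, $w$ is the unique maximizer of entropy subject to $\E\varphi\le\delta$. So there is a $\zeta>0$ such that, for large $n$, at most $e^{n(H(w)-\zeta)}$ words $z$ have $\mu(z,0)\le d_n+K/\beta$ and type farther than $\eta$ from $w$. The expected number of codewords $c$ for which $X-c$ is such a word is at most $M_nq^{-n}e^{n(H(w)-\zeta)}$, which tends to zero. \hfill$\blacksquare$

\end{document}
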